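# Near-Optimal Causal Reductions: The Smallest Confounder up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ilse, Forré, Welling and Mooij showed that the latent confounders of a treatment and an outcome can be replaced by one copy of the treatment while preserving the observational and interventional distributions. This copy can be arbitrarily larger than necessary. For every causal model, we construct a reduction that is within a universal constant of the best possible one for that model. For each $k$, the $360k$ most likely values of our confounder carry at least as much probability as the $k$ most likely values of the confounder of any equivalent model. One reduction is therefore nearly optimal in its number of states and in all Rényi entropies at once. We also give a formula for the minimum Shannon entropy of a confounder that is accurate to $3.8$ bits. We then consider three settings. For discrete variables, the constant cannot be lowered to one, and exact minimization is NP-hard. For nondegenerate linear Gaussian models, a discrete confounder of finite entropy reproduces all distributions exactly. For general models, we characterize when countably many states, finite entropy, or finitely many states suffice.

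**Keywords:** causal reduction, latent confounding, interventional equivalence, majorization, minimum entropy

## 1. Notation

All spaces are standard Borel, and $\log$ is the base-2 logarithm. A *model* consists of Markov kernels $p(dz)$, $p(dx\mid z)$ and $p(dy\mid x,z)$ for a latent confounder $Z$, a treatment $X\in\mathcal X$ and an outcome $Y\in\mathcal Y$. As in Ilse et al. (2021), several confounders are merged into one variable $Z$. We write $\mu$ for the law of $X$, and
$$a_x=\mu(\{x\}),\qquad P_x=p(dy\mid x),\qquad Q_x=p(dy\mid \mathrm{do}(x))=\int p(dy\mid x,z)\,p(dz).$$
Two models are *equivalent* if they have the same law of $(X,Y)$ and the same $Q_x$ for every $x$. They then also agree under interventions on $Y$. Given a model, we call the confounder of any equivalent model *admissible*.

We measure the size of a confounder by its tails
$$T_k(Z)=\min_{|S|\le k}\Pr(Z\notin S).$$
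A variable is *discrete* if it almost surely lies in a countable set. For such a variable, $H_\alpha$ is the Rényi entropy of order $\alpha\in[0,\infty]$. In particular, $H=H_1$ is the Shannon entropy and $2^{H_0}$ is the number of states.

Write $P_x$ as $L_xQ_x$ plus a $Q_x$-singular measure of mass $\sigma_x$, with $L_x(y)$ jointly measurable. Define
$$q_x(\lambda)=Q_x(L_x>\lambda),\qquad C_x(\lambda)=\int\min\{L_x,\lambda\}\,dQ_x=\int_0^\lambda q_x(v)\,dv .$$
The *overlap* $C_x(\lambda)$ is the mass of the largest measure below both $P_x$ and $\lambda Q_x$. It is concave and nondecreasing, with $C_x(0)=0$, $C_x(\lambda)\le\lambda$ and $C_x(\infty)=1-\sigma_x$. Every model satisfies $a_xP_x\le Q_x$, because $p(\{x\}\mid z)\le 1$ (cf. Manski, 1990). Hence
$$a_x>0\quad\Longrightarrow\quad \sigma_x=0\ \text{ and }\ C_x(1/a_x)=1. \tag{1}$$

## 2. Introduction

A latent variable model for combined observational and experimental data needs a confounder large enough to explain the difference between $P_x$ and $Q_x$. The causal reduction theorem of Ilse et al. (2021) states that a copy of $X$ is always admissible. This answer ignores how much confounding there is. A continuous treatment receives a continuum of latent states even when two would do, and a discrete treatment receives entropy $H(X)$ even when almost none is needed.

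We ask for the smallest admissible confounder of each individual model. Our main result, Theorem 4.4, constructs a single admissible $W$ such that
$$T_{360k}(W)\le T_k(Z)\qquad\text{for every }k\ge1\text{ and every admissible }Z .$$
It makes no assumptions beyond those of the original theorem, and the equivalence is exact. Theorem 4.5 complements this comparison with an explicit formula for the minimum entropy, up to $3.8$ bits.

Section 5 shows that some loss in the comparison is unavoidable. Sections 6 and 7 apply the results to continuous treatments, where the reduced confounder can often be taken discrete.

## 3. Related work

Earlier exact reductions bound the latent space in terms of the observed spaces. This is true of Ilse et al. (2021), the closest work to ours. It is also true of response-function representations (Balke and Pearl, 1997; Zhang et al., 2022) and of the Carathéodory bounds of Rosset et al. (2018). Some of these cover general graphs, but none compares its output with the smallest confounder of the given model. For continuous variables, Chen et al. (2026) show that models with a finite confounder are dense in Wasserstein distance, under compactness and continuity assumptions. Our reductions have no approximation error.

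A second line of work shows that weak or small confounders constrain causal effects (Geiger et al., 2014; Zjawin et al., 2021; Jiang et al., 2023). Jung and Kang (2026) bound divergences between $P_x$ and $Q_x$ through the propensity score. These results are necessary conditions, as is the data-processing bound $\mathbb E\,\mathrm{KL}(P_X\|Q_X)\le H(Z)$. We are not aware of an earlier construction that matches a lower bound on the confounder up to a universal constant. Common entropy (Kocaoglu et al., 2020) concerns a different problem, in which there is no edge from $X$ to $Y$.

We borrow several ideas. The admissibility criterion rests on Blackwell's (1953) comparison of experiments. Controlling all Rényi entropies through majorization is familiar from minimum entropy coupling (Cicalese et al., 2019; Li, 2021). The quantity in Theorem 4.5 is an average of the channel simulation divergence of Goc and Flamich (2024), which generalizes a bound of Li and El Gamal (2018). Flamich et al. (2026) show that this divergence determines channel simulation rates up to a constant, and our entropy lower bound uses the same integration as their converse. Our packing problem resembles bin packing with fragile objects (Bansal et al., 2009). Discretizing a concave function geometrically in both argument and slope is standard in interpolation theory (Brudnyi and Krugljak, 1991).

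## 4. Near-Optimal Causal Reductions

We fix a model throughout this section. All proofs are in Appendix A.

### 4.1 Shared and private states

Our confounder takes values in a disjoint union $I\sqcup\mathcal X$, where $I$ is countable. A state in $I$ is *shared*: it can occur together with many treatment values. A state $x\in\mathcal X$ is *private*: it occurs only together with $X=x$. The reduction of Ilse et al. uses private states alone.

We first choose the joint law of $(W,X)$. The next lemma then supplies a mechanism for the outcome.

**Lemma 4.1.** *Let $\rho(\cdot\mid x)$ be a Markov kernel from $\mathcal X$ to $I\sqcup\mathcal X$ that is concentrated on $I\cup\{x\}$. Draw $W$ from $\rho(\cdot\mid X)$ and let $\pi(w)=\Pr(W=w)$. Suppose that for $\mu$-almost every $x$,*
$$\sum_{w\in I\cup\{x\}}\min\{\rho(w\mid x),\lambda\pi(w)\}\le C_x(\lambda)\qquad\text{for all }\lambda>0. \tag{2}$$
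*Then $W$ is admissible.*

Conversely, the likely values of any admissible confounder force the overlap to be large.

**Lemma 4.2.** *Let $Z$ be admissible, and let $p_1\ge\dots\ge p_k>0$ be the probabilities of $k$ distinct values of $Z$. There are measurable functions $0\le\ell_1\le\dots\le\ell_k$ on $\mathcal X$ such that, for every $j$ and $x$,*
$$\mathbb E\,\ell_j(X)\le j,\qquad \mathbb E\,C_X(\ell_j(X))\ge p_1+\dots+p_j,\qquad C_x(\ell_j(x))\ge p_j\,\ell_j(x).$$

### 4.2 Replacing overlap functions by states

Fix $\theta\in(1/2,1]$ and let $u_n=\theta2^{-n}$ for $n\ge0$. Given finite measurable functions $0=\lambda_{-1}\le\lambda_0\le\lambda_1\le\cdots$ on $\mathcal X$, put
$$m_n(x)=\max\big\{C_x(\lambda_n(x))-C_x(\lambda_{n-1}(x)),\ u_n(\lambda_n(x)-\lambda_{n-1}(x))\big\},\qquad M_n=\mathbb E\,m_n(X).$$
We call the sequence a *ladder* if $\sum_nM_n<\infty$ and, for almost every $x$,
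$$u_n\lambda_n(x)\le C_x(\lambda_n(x))\ \text{ for all }n,\qquad C_x(\lambda_n(x))\to1-\sigma_x. \tag{3}$$
The range $(\lambda_{n-1}(x),\lambda_n(x)]$ of likelihood ratios will be handled by states of probability at most $u_n/2$. The cost of this assignment is recorded by the concave nondecreasing functions
$$G_x(t)=\sigma_x+\sum_{n\ge0}m_n(x)\min\{1,t/u_n\},\qquad G(t)=\mathbb E\,G_X(t).$$

**Lemma 4.3.** *Every ladder yields an admissible $W$ whose shared states are arranged in finite levels $n=0,1,\dots$, together with numbers $s_x\ge0$ that vanish when $a_x=0$. Let $\rho_n(x)$ be the conditional probability of level $n$ given $X=x$. The following hold for almost every $x$.*

- *(a) The private state $x$ has probability $s_x/2$. If $s_x=0$, its conditional probability given $X=x$ is $\sigma_x$.*
- *(b) If $u_n\le s_x$, then $\rho_n(x)=0$ and $a_xG_x(u_n)\ge u_n/2$.*
- *(c) If $u_n>s_x$, then $\Pr(W\text{ is private or has level}\ge n\mid X=x)\le G_x(u_n)$.*
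- *(d) We have $\rho_n(x)\le m_n(x)+u_n\lambda_{n-1}(x)$, and $\rho_n(x)=0$ if $\lambda_n(x)=\lambda_{n-1}(x)$.*
- *(e) Any two distinct states of level $n$ have total probability greater than $u_n/2$.*

### 4.3 The reduction theorem

It remains to choose the ladder. Each level in use costs at least one state, so using every level would produce infinitely many states even when finitely many suffice. We open a level only when enough probability is waiting for it. We then also assign to it a fixed amount of the overlap that would otherwise go to later levels. This allows us to charge every opened level to any competing confounder.

**Theorem 4.4 (Near-optimal causal reduction).** *Every model has an admissible confounder $W$ with values in $\mathbb N\sqcup\mathcal X$ such that*
$$T_{360k}(W)\le T_k(Z)\qquad\text{for every }k\ge1\text{ and every admissible }Z. \tag{4}$$
*If $P_x\ll Q_x$ for almost every $x$, then $W$ is discrete. Otherwise no admissible confounder is discrete. For every discrete admissible $Z$,*
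$$H_\alpha(W)\le H_\alpha(Z)+\log360\qquad\text{for all }\alpha\in[0,\infty].$$
*In particular, $W$ has at most $360$ times the minimum number of states.*

If $\mathcal X$ is infinite, then $\mathbb N\sqcup\mathcal X$ is Borel isomorphic to $\mathcal X$. In that case we retain the conclusion of Ilse et al. that $W$ takes values in $\mathcal X$, and add (4) to it. For finite $\mathcal X$ these two requirements can be incompatible, as Section 5 shows.

### 4.4 The minimum entropy of a confounder

Assume that $P_x\ll Q_x$ almost everywhere. Let $H^*$ be the infimum of $H(Z)$ over discrete admissible $Z$, and define
$$\Gamma=\mathbb E\int_0^\infty q_X(\lambda)\log\frac1{q_X(\lambda)}\,d\lambda,\qquad D=\mathbb E\,\mathrm{KL}(P_X\|Q_X).$$
Both quantities lie in $[0,\infty]$ and depend only on the observational and interventional distributions.

**Theorem 4.5 (Minimum entropy).** *We have $\Gamma\le H^*\le\Gamma+3.8$. Consequently,*
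$$D\le H^*\le D+\log(D+1)+4.8 .$$
*There are models with arbitrarily large $D$ for which $H^*=\Gamma=D$, and others for which $H^*\ge D+\log D-2.5$.*

Thus $\Gamma$ determines the minimum entropy up to a constant, whereas the KL divergence does not.

## 5. Limits of reduction in the discrete case

Theorem 4.4 loses a constant factor. The next result gives a structural and a computational reason for such a loss.

**Proposition 5.1.** *The following hold for finite $\mathcal X$ and binary $Y$.*

1. *For $m\ge2$ and $0<\varepsilon<1$, there is a model with $X$ uniform on $m$ points, whose confounder has $m+1$ states and $T_1\le\varepsilon$, such that every admissible confounder with at most $m$ states is uniform on exactly $m$ states.*
2. *Given rational $\mu$, $P_x$ and $Q_x$, it is NP-hard to decide whether there is an admissible confounder with at most two states.*

Take $\varepsilon<1-1/m$ in part 1. The copy of $X$ has $T_m=0$, but no admissible confounder has both $T_m=0$ and $T_1\le\varepsilon$. So the factor $360$ in (4) cannot be replaced by $1$. For large $m$, the example also shows that (4) can fail for every confounder with values in $\mathcal X$. As $\varepsilon\to0$, we have $H^*\to0$, while the copy of $X$ has entropy $\log m$.

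By part 2, no polynomial-time algorithm approximates the minimum number of states within a factor below $3/2$, unless P = NP.

## 6. Discrete confounders in the linear Gaussian case

For a linear Gaussian model with $X\in\mathbb R^M$, the reduced confounder of Ilse et al. is an $M$-dimensional Gaussian. If the reduced mechanisms may be nonlinear, a discrete confounder is enough.

**Corollary 6.1.** *Consider a linear Gaussian model in which $P_x$ has positive definite covariance $\Pi$ and $Q_x$ has covariance $\widetilde\Pi$. It has a discrete admissible confounder, and*
$$D\le H^*\le D+\log(D+1)+4.8,\qquad\text{where}\quad D=\frac12\log\frac{\det\widetilde\Pi}{\det\Pi}.$$

These bounds involve neither the dimension of the treatment nor that of the original confounder.

## 7. Finite confounders in the nonlinear, non-Gaussian case

Suppose the kernel $p(dx\mid z)$ has a density with respect to a fixed $\sigma$-finite measure. Bayes' rule gives $p(dz\mid x)\ll p(dz)$, and hence $P_x\ll Q_x$, for almost every $x$. By Theorem 4.4, every such model has an exact discrete reduction. By Theorem 4.5, finite entropy is possible exactly when $D<\infty$.

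Finitely many states require a bounded likelihood ratio, a condition similar to those of sensitivity analysis (Tan, 2006).

**Proposition 7.1.** *A finite admissible confounder exists if and only if there is a $\Lambda<\infty$ with $P_x\le\Lambda Q_x$ for almost every $x$. In that case, some function of $X$ with fewer than $2\Lambda$ values is admissible. If $\mu$ has no atoms, then $\lceil\Lambda\rceil$ values suffice, and this bound cannot be improved in terms of $\Lambda$.*

For example, if $X$ is continuous and $P_x\le2Q_x$, a binary confounder suffices in any dimension.

## 8. Conclusion

The size of a causal reduction can be tied to the confounding present in the model. One construction is within a universal constant of every equivalent model, in number of states and in every Rényi entropy. The minimum Shannon entropy is given, up to $3.8$ bits, by an explicit divergence between the observational and interventional distributions.

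We do not claim that the constants $360$ and $3.8$ are sharp. For a treatment with few values, copying $X$ may use fewer states than our construction. Our mechanisms are measurable but need not be smooth. Open problems include the best constants, smooth mechanisms, and graphs with more observed variables.

## Appendix A. Proofs

We use the following three known results.

- **Blackwell's theorem for dichotomies** (Blackwell, 1953; Torgersen, 1991). Let $(P',Q')$ and $(P,Q)$ be pairs of probability measures on standard Borel spaces. Suppose the mass of $P'\wedge\lambda Q'$ is at most that of $P\wedge\lambda Q$ for every $\lambda>0$. Then one Markov kernel maps $P'$ to $P$ and $Q'$ to $Q$.
- **Measurable selection** (Jankov–von Neumann; Kechris, 1995, Theorems 18.1 and 21.10). If a Borel subset of a product of standard Borel spaces has a nonempty section over $\mu$-almost every $x$, it has a Borel selector outside a $\mu$-null set.
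- **Divergence bounds** (Goc and Flamich, 2024, Lemma IV.1). If $P\ll Q$, $q(\lambda)=Q(dP/dQ>\lambda)$ and $d=\mathrm{KL}(P\|Q)$, then $d\le\int_0^\infty q\log(1/q)\,d\lambda\le d+\log(d+1)+1$.

We also use an elementary fact, obtained by summing over pairs:
$$\text{if }J\ge2\text{ numbers have all pairwise sums}>c,\text{ then their total is}>Jc/2. \tag{5}$$

### A.1 Proof of Lemma 4.1

Fix $x$ and collapse $I\sqcup\mathcal X$ to the countable set $I'=I\cup\{\text{own},\text{other}\}$. Here "own" is the private state $x$, and "other" collects the remaining private states. Let $\rho'_x$ and $\pi'_x$ be the images of $\rho(\cdot\mid x)$ and of the law of $W$.

The left side of (2) is the mass of $\rho'_x\wedge\lambda\pi'_x$. For almost every $x$, Blackwell's theorem therefore gives probability measures $(K_{x,i})_{i\in I'}$ on $\mathcal Y$ with
$$\sum_i\rho'_x(i)K_{x,i}=P_x,\qquad \sum_i\pi'_x(i)K_{x,i}=Q_x .$$
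These equations can be checked on a countable generating algebra, so they define a Borel subset of $\mathcal X\times\mathrm{Prob}(\mathcal Y)^{I'}$. We can thus choose $K$ measurably outside a null set. On that null set, put $K_{x,i}=Q_x$ for all $i$.

Let $p(dy\mid x,w)=K_{x,i}(dy)$, where $i$ is the image of $w$. Let $p(dx\mid w)$ be a regular conditional distribution of $X$ given $W$. The first equation holds almost everywhere and gives the correct law of $(X,Y)$. The second holds everywhere and gives the correct $Q_x$ for every $x$. ∎

### A.2 Proof of Lemma 4.2

Let $z_i$ be the value with probability $p_i$. Put $f_i(x)=\Pr(Z=z_i\mid X=x)$ and $\ell_j=\max_{i\le j}f_i/p_i$. Since $\mathbb Ef_i(X)=p_i$, we have $\mathbb E\ell_j(X)\le j$.

For almost every $x$, the measure $\sum_{i\le j}f_i(x)\,p(dy\mid x,z_i)$ lies below both $P_x$ and $\ell_j(x)Q_x$. Hence
$$C_x(\ell_j(x))\ge\sum_{i\le j}f_i(x)\ge p_j\ell_j(x).$$
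Taking expectations in the first inequality gives the second claim. Finally, set all $\ell_j$ to zero on the exceptional null set. ∎

### A.3 Proof of Lemma 4.3

Discard the null set on which (3) fails or $\sum_nm_n(x)=\infty$, and let $W$ be private there. We usually suppress $x$ from the notation.

**Step 1: provisional level masses.** Call $n$ *used* if $\lambda_n>\lambda_{n-1}$. For used $n$, put
$$d_n=\min_{j\in\{n-1,n\}}\big(C(\lambda_j)-u_n\lambda_j\big).$$
By (3), $d_n\ge0$. By concavity,
$$d_n+u_n\lambda\le C(\lambda)\qquad\text{for }\lambda\in[\lambda_{n-1},\lambda_n]. \tag{6}$$

Let $h_n$ be the supremum of $\sigma$ and of the numbers $1-d_l$ over used $l\ge n$. This sequence is nonincreasing. We have $h_0=1$, because the first used level has $d_l=0$, and $\sigma=1$ if no level is used.

For used $l$ and $j\in\{l-1,l\}$, telescoping and (3) give
$$1-C(\lambda_j)+u_l\lambda_j\le\sigma+\sum_{i>j}m_i+\sum_{i\le j}m_i\frac{u_l}{u_i}=G_x(u_l).$$
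Hence
$$\sigma\le h_n\le G_x(u_n), \tag{7}$$
and in particular $h_n\to\sigma$.

If $n$ is unused, then $h_n=h_{n+1}$. If $n$ is used, then $h_{n+1}\ge1-C(\lambda_n)$. Indeed, the next used level $l$ has $\lambda_{l-1}=\lambda_n$, and if there is none, then $\sigma=1-C(\lambda_n)$. Since $h_n=\max\{h_{n+1},1-d_n\}$, it follows that
$$h_n-h_{n+1}\le C(\lambda_n)-d_n=m_n+u_n\lambda_{n-1}. \tag{8}$$

**Step 2: the private state.** The function $t\mapsto a\min\{1,G_x(t)\}-t/2$ is continuous and concave. It vanishes at $0$ by (1), and it tends to $-\infty$. It is therefore nonnegative exactly on an interval $[0,s]$, and it vanishes at $s$. This defines $s=s_x$, which is zero if $a=0$.

Put $r=\min\{1,G_x(s)\}$, so that $r\ge\sigma$ and $ar=s/2$. Given $X=x$, assign probability $r$ to the private state, and assign to level $n$ the probability
$$\rho_n=\max\{h_n,r\}-\max\{h_{n+1},r\}.$$
These probabilities sum to one, and (a) holds. Since $\rho_n\le h_n-h_{n+1}$, Step 1 gives (d).

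If $u_n\le s$, then (7) gives $h_n\le r$, so $\rho_n=0$. With the definition of $s$, this proves (b).

If $u_n>s$, the probability in (c) equals $\max\{h_n,r\}\le\min\{1,G_x(u_n)\}$. This proves (c). By the definition of $s$, it also shows that $a\rho_n<u_n/2$.

**Step 3: the shared states.** The finite measure $\rho_n(x)\mu(dx)$ has no atom larger than $u_n/2$. We can therefore partition $\mathcal X$ into finitely many measurable cells, each of measure at most $u_n/2$. Merge two cells whenever their total measure is at most $u_n/2$, until no such pair remains.

The resulting cells are the states of level $n$. When level $n$ is drawn, $W$ is the cell containing $X$. Each such state has probability at most $u_n/2$, and (e) holds.

**Step 4: admissibility.** The left side of (2) is at most
$$\widehat C(\lambda)=\min\{r,\lambda s/2\}+\sum_{n:\,u_n>s}\min\{\rho_n,\lambda u_n/2\}.$$
If $r=1$, then $\widehat C(\lambda)=\min\{1,\lambda a\}\le C(\lambda)$, by (1) and concavity. So assume $r=G_x(s)<1$. Let $\lambda^*=\sup\{\lambda_n:u_n>s\}$, with $\sup\emptyset=0$.

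*Case $0<\lambda<\lambda^*$.* There is a used $n$ with $u_n>s$ and $\lambda\in(\lambda_{n-1},\lambda_n]$. Summing the geometric series gives $s/2+\sum_{l\ge n:\,u_l>s}u_l/2\le u_n$. Also $\sum_{l<n}\rho_l\le1-h_n\le d_n$. By (6),
$$\widehat C(\lambda)\le d_n+u_n\lambda\le C(\lambda).$$

*Case $\lambda\ge\lambda^*$ and $s=0$.* Here $r=\sigma$, and (3) gives $C(\lambda)=1-\sigma\ge\widehat C(\lambda)$.

*Case $\lambda\ge\lambda^*$ and $s>0$.* We have $\widehat C\le f$ for the affine function $f(\lambda)=1-r+\lambda s/2$. Telescoping gives
$$r=\sigma+\sum_{u_i\le s}m_i+s\sum_{u_i>s}\frac{m_i}{u_i}\ \ge\ 1-C(\lambda^*)+s\lambda^*,$$
so $f(\lambda^*)\le C(\lambda^*)$. Moreover, $f(1/a)=1=C(1/a)$. By concavity, $f\le C$ between $\lambda^*$ and $1/a$. For $\lambda\ge1/a$, we have $C(\lambda)=1\ge\widehat C(\lambda)$.

Thus (2) holds, and Lemma 4.1 applies. ∎

### A.4 Proof of Theorem 4.4

Take $\theta=1$, so that $u_n=2^{-n}$. Write $\bar\sigma=\mathbb E\sigma_X$.

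**Step 1: the ladder.** Equip $\Omega=\mathcal X\times(0,\infty)$ with the *volume* $\nu=\mu\otimes\mathrm{Leb}$. For $i\in\mathbb Z$ and $\lambda\in(2^{i-1},2^i]$, define
$$b(x,\lambda)=\frac{C_x(2^i)-C_x(2^{i-1})}{2^{i-1}},\qquad c(x,\lambda)=\frac{C_x(2^i)}{2^i}.$$
By concavity, both functions are nonincreasing in $\lambda$, and $b\le c\le\min\{1,1/\lambda\}$.

Define the *weight* of a set by $\kappa(A)=\int_Ab\,d\nu$. Then $\kappa(\Omega)=1-\bar\sigma$. If $f$ takes values in $\{0\}\cup2^{\mathbb Z}$, the set $\{(x,\lambda):\lambda\le f(x)\}$ has volume $\mathbb Ef(X)$ and weight $\mathbb E\,C_X(f(X))$.

Start with $A_{-1}=\emptyset$. In round $n=0,1,\dots$, let
$$U_n=\{b\ge u_n\}\setminus A_{n-1}.$$
If $\kappa(U_n)<u_n/8$, set $A_n=A_{n-1}$. Otherwise call the round *active* and set
$$B_n=\{c\ge u_n>b\}\setminus A_{n-1},\qquad v_n=\inf\{v\ge0:\nu(B_n\cap\{b>v\})\le\tfrac14\},$$
$$V_n=B_n\cap\{b>v_n\},\qquad A_n=A_{n-1}\cup U_n\cup V_n .$$
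Since $\nu(b>v)\le1/v$, continuity of measure gives
$$\nu(V_n)\le\tfrac14,\qquad\text{and}\qquad \nu(B_n\cap\{b\ge v_n\})\ge\tfrac14\ \text{ if }v_n>0. \tag{9}$$
The sets $U_n$ and $V_n$ of all active rounds are pairwise disjoint.

In an active round, $A_n=A_{n-1}\cup\{b\ge u_n\}\cup\{c\ge u_n,\ b>v_n\}$. By induction, $c\ge u_n$ on $A_n$, and each section of $A_n$ is an interval $(0,\lambda_n(x)]$ with $\lambda_n(x)\in\{0\}\cup2^{\mathbb Z}$. This gives the first condition in (3).

For the second condition, suppose that $\Omega\setminus\bigcup_nA_n$ had positive weight. For some $\varepsilon>0$, its intersection with $\{b\ge\varepsilon\}$ would have weight at least $\varepsilon$. Any round with $u_n\le\varepsilon$ would then be active and absorb this intersection, a contradiction.

In inactive rounds, $M_n=0$. In active rounds,
$$\frac{u_n}8\le\kappa(U_n)\le M_n\le\int_{U_n\cup V_n}\max\{b,u_n\}\,d\nu\le\kappa(U_n)+\frac{u_n}4. \tag{10}$$
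So $\sum_nM_n<\infty$, and we have a ladder. Let $W$ be the confounder given by Lemma 4.3. It does not depend on $k$ or $Z$.

**Step 2: comparison with a competitor.** Fix an admissible $Z$ and $k\ge1$. We claim that
$$G(t)\le T_k(Z)+15kt\qquad\text{for all }t>0. \tag{11}$$
The function $G$ is affine between consecutive $u_n$ and constant on $[1,\infty)$. We may therefore assume that $t$ is one of the $u_n$.

The set $U_n\cap\{b\ge2u_n\}$ is empty if $n=0$ or if round $n-1$ was active. Otherwise it lies in $U_{n-1}$ and has weight less than $u_n/4$. On the rest of $U_n$, we have $b\min\{1,t/u_n\}\le\min\{b,2t\}$. With (10), this gives
$$G(t)\le\bar\sigma+\int\min\{b,2t\}\,d\nu+\frac12\sum_{n\text{ active}}\min\{u_n,t\}. \tag{12}$$

Let $p_1\ge\dots\ge p_{k'}$ be the $k$ largest positive point masses of $Z$, or all of them if there are fewer than $k$. Thus $T_k(Z)=1-\sum_ip_i$. Round the positive values of each $\ell_j$ from Lemma 4.2 up to powers of two, and let $R_j\subset\Omega$ be the region below the rounded function. Put $R_0=\emptyset$. These regions are nested, and
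$$\nu(R_j)\le2j,\qquad\kappa(R_j)\ge p_1+\dots+p_j,\qquad c\ge p_j/2\ \text{ on }R_j. \tag{13}$$

Define $S=R_{k'}\cup\{b\ge16t\}$, and define $\delta$ by
$$16t\delta=\kappa(S)-\sum_ip_i .$$
By (13), $16t\delta\ge\kappa(S\setminus R_{k'})\ge16t\,\nu(S\setminus R_{k'})$. Hence $\delta\ge0$ and $\nu(S)\le2k+\delta$. Bounding $\min\{b,2t\}$ by $2t$ on $S$ and by $b$ elsewhere, we obtain
$$\bar\sigma+\int\min\{b,2t\}\,d\nu\le1-\kappa(S)+2t\,\nu(S)\le T_k(Z)+4kt-14t\delta. \tag{14}$$

We next count the active rounds with $u_n\ge16t$. Consider two consecutive such rounds $n'<n$. Then $A_{n-1}=A_{n'}$ and $U_n\subset S$. There are two types of pair.

*Type 1: some point of $U_n$ has $c\ge u_{n'}$.* This point is not in $A_{n'}$, so it belongs to $B_{n'}\setminus V_{n'}$. Consequently $v_{n'}\ge u_n$. By (9), the set $B_{n'}\cap\{b\ge v_{n'}\}$ has volume at least $1/4$. It is contained in $S\cap(V_{n'}\cup U_n)$, and the latter sets are disjoint for different pairs. So there are at most $4\nu(S)\le8k+4\delta$ pairs of this type.

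*Type 2: $c<u_{n'}$ on all of $U_n$.* Let $j$ be the number of indices $i$ with $p_i\ge2u_{n'}$. By (13), $U_n\subset S\setminus R_j$. Therefore
$$\frac{u_n}8\le\kappa(S)-\kappa(R_j)\le16t\delta+\sum_{i:\,p_i<2u_{n'}}p_i,$$
which implies
$$1\le\frac{128t\delta}{u_n}+\sum_{i:\,p_i<2u_{n'}}\min\Big\{1,\frac{8p_i}{u_n}\Big\}.$$
Sum this inequality over all pairs of type 2. The numbers $u_n$ are distinct powers of two, each at least $16t$, so the first terms total at most $16\delta$.

Now fix $i$ and consider the pairs with $u_{n'}>p_i/2$. At most one of them has $u_n\le p_i/2$, because the intervals $[u_n,u_{n'})$ are disjoint. That pair contributes at most $1$. The others contribute at most $\sum_{l\ge0}\min\{1,16\cdot2^{-l}\}=6$. Hence there are at most $7k+16\delta$ pairs of type 2.

In total, at most $1+15k+20\delta$ active rounds have $u_n\ge16t$. The rounds with $u_n<16t$ contribute at most $3t+2t$ to the sum in (12). Combining (12) and (14),
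$$G(t)\le T_k(Z)+4kt-14t\delta+\frac t2(6+15k+20\delta)\le T_k(Z)+15kt .$$
This proves (11).

**Step 3: the tails of $W$.** If $\lambda_n>\lambda_{n-1}$, then $\lambda_{n-1}\le\lambda_n-\lambda_{n-1}$, since both values lie in $\{0\}\cup2^{\mathbb Z}$. Lemma 4.3(d) thus gives $\rho_n\le2m_n$. By Lemma 4.3(e) and (5), an active level has at most $\max\{1,8M_n/u_n\}$ states, and this maximum equals $8M_n/u_n$ by (10). Inactive levels have probability zero.

With the convention $t/0=\infty$, define
$$F(t)=\mathbb E\min\{1,t/\pi(W)\}.$$
Each individual state contributes at most $t$ to this expectation. Suppose that $16t\le1$, and choose $j\ge1$ with $8t\le u_j<16t$.

Consider first the event that $W$ is private or has level at least $j$. For $x$ with $s_x<u_j$, its conditional contribution to $F(t)$ is at most $G_x(u_j)$, by Lemma 4.3(c). For $x$ with $s_x\ge u_j$, only the private state $x$ is involved. By Lemma 4.3(b), that state contributes at most $t\le u_j/2\le a_xG_x(u_j)$. The whole event therefore contributes at most $G(u_j)$.

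Adding the states of the levels $n<j$ gives
$$F(t)\le G(u_j)+8t\sum_{n<j}\frac{M_n}{u_n}=G(u_j+8t)\le G(24t).$$
The equality holds because $G$ has slope $\sum_{n<j}M_n/u_n$ on $[u_j,2u_j]$. By (11),
$$F(t)\le T_k(Z)+360kt .$$
This bound is trivial when $16t>1$, so it holds for all $t>0$.

If $W$ has at least $360k$ atoms, let $t$ be its $360k$-th largest point mass. Then $F(t)=360kt+T_{360k}(W)$, and (4) follows. Otherwise $T_{360k}(W)=\Pr(\pi(W)=0)\le F(t)$ for every $t$, and (4) follows by letting $t\to0$.

**Step 4: discreteness and entropies.** By Lemma 4.3(a) and (1), the private states $x$ with $a_x=0$ have total probability $\bar\sigma$. All other states form a countable set. So $W$ is discrete when $P_x\ll Q_x$ almost everywhere.

Conversely, let $Z$ be discrete and admissible. For almost every $x$, the measure $P_x$ is a mixture of the measures $p(dy\mid x,z)$ with $\Pr(Z=z)>0$. Each of these is absolutely continuous with respect to $Q_x$, so $P_x\ll Q_x$.

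Finally, sort the states of $W$ by decreasing probability and group them into consecutive blocks of $360$. Let $W'$ be the index of the block. By (4), the law of $W'$ majorizes that of $Z$, so Schur concavity gives $H_\alpha(W')\le H_\alpha(Z)$. Splitting each state into at most $360$ parts raises $H_\alpha$ by at most $\log360$, the extreme case being an equal split. ∎

### A.5 Proof of Theorem 4.5

**Lower bound.** Let $Z$ be discrete and admissible, with point masses $p_1\ge p_2\ge\cdots$. Fix $t\in(0,1)$ and let $k=|\{i:p_i>t\}|$. Lemma 4.2, with $\ell_0=0$, gives
$$\mathbb E\int_0^\infty\min\{q_X(\lambda),t\}\,d\lambda\le\mathbb E\big[t\,\ell_k(X)+1-C_X(\ell_k(X))\big]\le\sum_i\min\{p_i,t\}.$$
Integrate against $dt/t$ over $(0,1)$, using
$$\int_0^1\min\{q,t\}\,\frac{dt}t=q+q\ln\frac1q\qquad(0\le q\le1).$$
Since $\int q_x\,d\lambda=\sum_ip_i=1$, we obtain $\Gamma\le H(Z)$.

**Upper bound.** Assume $\Gamma<\infty$. For $\theta\in(1/2,1]$, put $\lambda_n(x)=\mathrm{Leb}\{\lambda>0:q_x(\lambda)\ge u_n\}$. This is a ladder, with $m_n(x)=\int_{\lambda_{n-1}}^{\lambda_n}q_x\,d\lambda$ and $\sum_nm_n(x)=1$.

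Let $\lfloor q\rfloor_\theta$ be the largest element of $\theta2^{\mathbb Z}$ not exceeding $q$. Since $q_x\le1<2\theta$,
$$\sum_nM_n\log\frac1{u_n}=\mathbb E\int_{\{q_X>0\}} q_X\log\frac1{\lfloor q_X\rfloor_\theta}\,d\lambda .$$
If $\log\theta$ is uniform on $(-1,0]$, then $\log(q/\lfloor q\rfloor_\theta)$ has mean $1/2$ for every $q>0$. We can therefore fix a $\theta$ for which the last display is at most $\Gamma+1/2$. Let $W$ be given by Lemma 4.3.

Define $N$ to be the level of $W$ when $W$ is shared. When $W$ is the private state $x$, we have $s_x>0$ almost surely, and we let $N$ be the least $n\ge0$ with $u_n\le2s_x$.

By Lemma 4.3(a) and (e), $\pi(W)\ge u_N/4$ except on at most one shared state in each level. Using $p\log(v/p)\le v(\log e)/e$ on these exceptional states gives
$$H(W)\le\mathbb E\log\frac4{u_N}+\frac{\log e}{e}\sum_n\frac{u_n}4\le\mathbb E\log\frac4{u_N}+0.27 .$$

For $n\ge1$, we claim that $\Pr(N\ge n\mid X=x)\le G_x(u_n)$. If $u_n>s_x$, this follows from Lemma 4.3(c). If $u_n\le s_x$, the probability is zero, by Lemma 4.3(b) and because $u_{n-1}\le2s_x$. Hence
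$$\mathbb EN\le\sum_iM_i\sum_{n\ge1}\min\{1,2^{i-n}\}=\sum_iM_i(i+1).$$
Since $\log(4/u_N)=2+N+\log(1/\theta)$, we conclude that
$$H(W)\le3.27+\sum_iM_i\log\frac1{u_i}\le\Gamma+3.77 .$$
The bounds in terms of $D$ follow from the Goc–Flamich inequalities and Jensen's inequality.

**Examples.** Let $Z=X$ be uniform on $[0,1]$. Let $p(dy\mid x,z)$ equal $P$ when $z=x$ and $Q$ otherwise. This realizes any pair $P_x=P$, $Q_x=Q$.

First, take $Y$ binary with $P(1)=1$ and $Q(1)=1/n$. Then $D=\Gamma=\log n$. Partition $[0,1]$ into $n$ equal cells and let $W$ be the cell of $X$. Both sides of (2) equal $\min\{1,\lambda/n\}$, so $H^*=\log n$.

Second, let $P$ be uniform on $\{1,\dots,n\}$. Let $Q(j)=2^{-j}/n$ on these points, with the remaining mass at $0$. Then $D=(n+1)/2\le n$ and $q(\lambda)\le2/(n\lambda)$. Fubini's theorem gives $\int q(\lambda)\log\lambda\,d\lambda=D-\log e$. Therefore
$$H^*\ge\Gamma\ge\int q(\lambda)\log\frac{n\lambda}2\,d\lambda\ge D+\log D-2.5 .\qquad∎$$

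### A.6 Proof of Proposition 5.1

**Part 1.** Let $Z=0$ with probability $1-\varepsilon$, and let $Z=i$ with probability $\varepsilon/m$ for $i=1,\dots,m$. If $Z=0$, draw $X$ uniformly from $\{1,\dots,m\}$. Otherwise set $X=Z$. Let $Y=\mathbf 1\{X=Z\}$. Then
$$\Pr(X=x,Y=1)=Q_x(1)=\varepsilon/m .$$
In any equivalent model with a finite confounder, it follows that
$$\sum_zp(z)\,(1-p(x\mid z))\,p(1\mid x,z)=0,\qquad\sum_zp(z)\,p(1\mid x,z)>0 .$$
So for every $x$, some state of positive probability has $p(x\mid z)=1$. These $m$ states are distinct. If there are no others, the confounder is a relabeling of $X$ and hence uniform.

**Part 2.** We reduce from PARTITION (Karp, 1972). Normalize the given positive integers to a probability vector $(a_x)$. We may assume that all $a_x\le1/2$, since otherwise the answer is no.

Set $P_x(1)=1$ and $Q_x(1)=1/2$. These distributions arise from the model with $Z=X$ in which $p(1\mid x,z)$ equals $1$ for $z=x$ and $(1/2-a_x)/(1-a_x)$ otherwise.

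If $\mathcal X$ splits into two sets of mass $1/2$, let the confounder be the set containing $X$. Let $Y$ indicate whether the treatment lies in that set. This gives an equivalent model with two states.

Conversely, suppose an equivalent model has at most two states. Whenever $p(x,z)>0$, we must have $p(1\mid x,z)=1$. The states that occur together with $x$ thus have total probability at most $Q_x(1)=1/2$. Hence there are two states, each of probability $1/2$, and each $x$ occurs with exactly one of them. This is an equal partition. ∎

### A.7 Proof of Corollary 6.1

Let $g(x)$ be the difference between the means of $P_x$ and $Q_x$. The linear Gaussian parameter constraints of Ilse et al. (2021) state that $g(X)$ has mean zero and covariance $\widetilde\Pi-\Pi$. In particular, $\widetilde\Pi$ is positive definite and $P_x\ll Q_x$. The formula for the KL divergence between Gaussians gives
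$$(2\ln2)\,D=\operatorname{tr}(\widetilde\Pi^{-1}\Pi)+\operatorname{tr}\big(\widetilde\Pi^{-1}(\widetilde\Pi-\Pi)\big)-\dim Y+\ln\frac{\det\widetilde\Pi}{\det\Pi}=\ln\frac{\det\widetilde\Pi}{\det\Pi}.$$
Now apply Theorem 4.5. ∎

### A.8 Proof of Proposition 7.1

If $Z$ is finite and admissible, with smallest positive point mass $p_{\min}$, then $P_x\le Q_x/p_{\min}$ almost everywhere.

Conversely, suppose $P_x\le\Lambda Q_x$ almost everywhere, so that $\Lambda\ge1$. Partition $\mathcal X$ into finitely many cells, each of which is a single atom or has mass at most $1/\Lambda$. Merge two cells whenever their total mass is at most $1/\Lambda$. By (5), fewer than $2\Lambda$ cells remain. If $\mu$ has no atoms, use $\lceil\Lambda\rceil$ cells of equal mass instead.

Let $W$ be the cell of $X$. If the cell of $x$ has mass $\pi>0$, then $C_x(1/\pi)=1$, by the hypothesis or by (1). Concavity gives $\min\{1,\lambda\pi\}\le C_x(\lambda)$, so Lemma 4.1 applies.

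For sharpness, take $X$ uniform on $[0,1]$ and $Y$ binary, with $P_x(1)=1$ and $Q_x(1)=1/\Lambda$, as in Section A.5. Then $C_x(\lambda)\le\lambda/\Lambda$. By Lemma 4.2 with $k=1$, every point mass of an admissible confounder is at most $1/\Lambda$. At least $\lceil\Lambda\rceil$ states are therefore needed. ∎
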